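# Random principal submatrices of Toeplitz and circulant matrices: Conditioning for arbitrary nonnegative symbols, and solution by embedding

Claude

*Autonomous unpublished manuscript*

*Keywords:* Toeplitz matrices; Circulant matrices; Embeddings; Random submatrices; Missing samples

## Abstract

We study convolution equations on a grid from which points are missing at random. Consider a $d$-level Toeplitz matrix of order $N$ whose symbol is nonnegative, and at least $t$ outside an arbitrary set of measure $\eta$. Keep each row, with the matching column, independently with probability $p\le 1-\eta-\delta$. We prove that, with high probability, the smallest eigenvalue of the resulting submatrix is at least $tN^{-c\eta-o(1)}$, where $c$ depends only on $d$ and $\delta>0$. Neither the threshold $1-\eta$ nor the linear dependence on $\eta$ can be improved in general. In particular, for a fixed bounded symbol that is positive almost everywhere, almost all principal submatrices have condition number $N^{o(1)}$. We also analyze a variant of the circulant embedding iteration, for circulants whose eigenvalues have positive real part. Suppose that, outside a closed null set, these eigenvalues sample a fixed continuous symbol with positive real part. Then almost all principal subsystems are solved in $N^{1+o(1)}$ arithmetic operations per digit, whatever the condition number of the circulant.

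## 1. Introduction

Principal submatrices of Toeplitz and circulant matrices arise whenever a convolution equation is posed on an incomplete grid. Examples are the restoration of lost samples [2] and the analysis of spatial data with gaps [3].

Ferreira and Domínguez [1] proposed to solve such equations by iterating with the larger circulant. They analyzed the Toeplitz case, found the iteration of limited use for ill-conditioned matrices, and left open its potential for submatrices that are not Toeplitz. They also recalled that the singular circulants of [2] become nonsingular when enough rows and columns are deleted. This suggests a quantitative question: how much of the ill-conditioning survives in a typical submatrix?

Three kinds of answer are known when the symbol is small on a set of measure $\eta$. For the *worst* index set in one dimension, Nazarov's inequality [4] bounds the smallest eigenvalue below by $e^{-c\eta N}$, and exponential decay does occur [5]. If the index set may be *chosen to suit the symbol*, there are well-conditioned submatrices of proportional size [6,7]. For *random* index sets, matrix concentration [8] works when $\eta$, or the fraction of retained indices, is of order $1/\log N$. When both are constant, limiting spectral distributions are known for random or incoherent frequency patterns [9,10], but these do not control the smallest eigenvalue.

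This paper removes the logarithmic restriction, with no regularity assumption on the symbol. Let $f\ge0$ satisfy $f\ge t$ outside a set of measure $\eta$, and let each index be retained with probability $p\le1-\eta-\delta$. Theorem 3 shows that, with probability at least $1-1/N$, the submatrix $T_S(f)$ satisfies

$$\lambda_{\min}(T_S(f))\ge t\,N^{-c\eta-o(1)} .$$

The bound is uniform in $f$, which may depend on $N$. To our knowledge, no polynomial bound of this generality was available. In the problem of lost samples, $1-p>\eta$ is Landau's density condition [11]. Random losses can thus be repaired with polynomial amplification of noise at any fixed margin above Landau's rate, for every measurable band.

Section 2 collects the tools. Section 3 describes the iteration, which uses one circular convolution per step. Section 4 contains the central argument. In Section 5 we prove the eigenvalue bound, deduce the convergence rate of the iteration, and show that the bound is sharp. The results are asymptotic, the constants are not optimized, and operation counts refer to exact arithmetic.

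## 2. Preliminaries

Let $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ and $e_s(\theta)=e^{2\pi i s\cdot\theta}$. For a finitely supported vector $v$ on $\mathbb Z^d$, write

$$\hat v=\sum_s v_se_s,\qquad \|\hat v\|_A^2=\int_A|\hat v|^2 .$$

For an integrable $f\ge0$ and a finite $S\subset\mathbb Z^d$, the matrix $T_S(f)$ is defined by $v^*T_S(f)v=\int|\hat v|^2f$, for $v$ supported on $S$. The box $S=\{0,\dots,n-1\}^d$ gives the $d$-level Toeplitz matrix of order $N=n^d$. We put $\Lambda_n=[-n,n]^d\cap\mathbb Z^d$.

Give each index an independent *mark*, uniform in $[0,1]$, and let $S_p$ be the set of indices with mark at most $p$. On a finite ground set, Russo's formula reads

$$\frac{d}{dp}\mathbb E\,\phi(S_p)=\sum_j\mathbb E\big[\phi(S_p\cup j)-\phi(S_p\setminus j)\big].$$

We use the following published results.

**(a) Nazarov's inequalities [4].** There is an absolute constant $c$ such that, if $g$ has at most $r$ nonzero entries on $\mathbb Z$ and $B\subset\mathbb T$ has positive measure, then

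$$\|g\|_1\le(c/|B|)^{r-1}\sup_B|\hat g| .$$

If $|B|\ge1/3$, then also $\|g\|\le e^{cr(1-|B|)}\|\hat g\|_B$.

**(b) Remez inequality [13].** If $P$ is a polynomial of degree at most $m$ and $F$ is a measurable subset of a cube $Q\subset\mathbb R^d$, then $\sup_Q|P|\le(4d|Q|/|F|)^m\sup_F|P|$.

**(c) Matrix Chernoff bound [8].** Let $X_j\succeq0$ be independent matrices of order at most $N$, with $\|X_j\|\le R$ and $\sum\mathbb EX_j\succeq\mu I$. Then $\sum X_j\succeq\frac\mu2I$, except with probability at most $Ne^{-\mu/(8R)}$.

**(d) Relative entropy [14,15].** For every event $\mathcal X$,

$$\nu(\mathcal X)\log(1/\mu(\mathcal X))\le \mathrm{KL}(\nu\|\mu)+1. \tag{1}$$

If $\mu$ is a product measure, then $\mathrm{KL}(\nu\|\mu)\le\sum_j\mathbb E_\nu\mathrm{KL}(\nu(\cdot|x_{-j})\|\mu_j)$, where $x_{-j}$ omits coordinate $j$ (tensorization). For a density $F$ with respect to standard Gaussian measure $\gamma$, the logarithmic Sobolev inequality is

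$$\int F\log F\,d\gamma\le\frac12\int|\nabla\log F|^2F\,d\gamma .$$

If $F_s$ is the Ornstein–Uhlenbeck evolution of $F$ and $I(s)=\int|\nabla\log F_s|^2F_s\,d\gamma$, then

$$\frac d{ds}\int F_s\log F_s\,d\gamma=-I(s),\qquad I'(s)\le-2\int\|\nabla^2\log F_s\|_{\rm F}^2\,F_s\,d\gamma. \tag{2}$$

We apply (2) only when all derivatives of $\log F$ are bounded.

**Lemma 1.** *Let $g$ have at most $r$ nonzero entries on $\mathbb Z^d$, and let $B\subset\mathbb T^d$ have measure at least $b>0$. Then, with $c_0$ depending only on $b$,*

$$\|\hat g\|_B^2\ge e^{-c_0(1+r(1-|B|))}\|g\|^2 .$$

**Proof.** Choose $h\in\mathbb Z^d$ so that the numbers $s\cdot h$ are distinct on the support of $g$. We apply (a) to $x\mapsto\hat g(\theta+xh)$ on the set $B_\theta=\{x:\theta+xh\in B\}$, whose mean measure is $|B|$, and integrate over $\theta$.

If $|B|\ge2/3$, at least half of the $\theta$ satisfy $1-|B_\theta|\le2(1-|B|)$, and the second inequality applies. Otherwise, a set of $\theta$ of measure at least $b/2$ has $|B_\theta|\ge b/2$. For these, apply the first inequality to the half of $B_\theta$ on which the polynomial is smaller. □

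The next lemma compares different densities. Part (i) is a form of Talagrand's two-measure inequality [16], and part (ii) is an elementary hypercontractive inequality.

**Lemma 2.** *Let the ground set be finite, and let $0<p<q<1$.*

*(i) Let $\mathcal G$ be a nonempty decreasing family. Let $h(S)$ be the least number of elements whose deletion puts $S$ in $\mathcal G$. Then*

$$\mathbb E\,e^{4(q-p)h(S_p)}\le1/\Pr(S_q\in\mathcal G).$$

*(ii) Let $\mathcal H$ be any family, let $\delta>0$, and let $p+\delta\le y\le q-\delta$. The probability that all sets between $S_p$ and $S_q$ belong to $\mathcal H$ is at most $\Pr(S_y\in\mathcal H)^{1+\delta}$.*

**Proof.** Both parts follow by induction on the ground set, splitting the family into its sections without and with one element.

(i) We prove $\mathbb E\,\omega^{h(S_p)}\le1/\Pr(S_q\in\mathcal G)$ for $\omega=\frac{q(1-p)}{p(1-q)}\ge e^{4(q-p)}$. The sections have probabilities $a$ and $xa$ at density $q$, with $0\le x\le1$. The induction step requires

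$$\big(1-p+p\min(1/x,\omega)\big)(1-q+qx)\le1 .$$

The left side is increasing on $[0,1/\omega]$, convex on $[1/\omega,1]$, and equal to $1$ at $1/\omega$ and at $1$.

(ii) Let the sections have probabilities $a_0,a_1$ at density $y$. By symmetry suppose $a_1\ge a_0$. Induction and Minkowski's inequality bound the probability by

$$pa_1^{1+\delta}+(1-p)a_0^{1+\delta}\le\big(a_0+p^{1/(1+\delta)}(a_1-a_0)\big)^{1+\delta}.$$

Finally, $p\le y-\delta\le y^{1+\delta}$. □

The following dimension count plays the role that the area theorem plays for erasure codes [12].

**Lemma 3.** *Let $\Sigma\subset\mathbb Z^d$ be a random set with translation-invariant law and density $\mu=\Pr(0\in\Sigma)$. Let $\phi$ be bounded, and let $P$ be the orthogonal projection of $L^2(\mathbb T^d)$ onto the closed span of $\{\phi e_s:s\in\Sigma\}$. Then there is $\rho\ge0$ with $\int\rho\le\mu$ such that $\mathbb E\|P\psi\|^2=\int\rho|\psi|^2$ for all $\psi\in L^2$.*

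**Proof.** The operator $\mathbb EP$ commutes with multiplication by every $e_s$, so it is multiplication by a function $\rho\ge0$. Let $P_r$ be the projection defined by $\Sigma\cap\Lambda_r$. By invariance and Bessel's inequality,

$$|\Lambda_n|\,\mathbb E\|P_r1\|^2\le\mathbb E\sum_{j\in\Lambda_n}\|P_{n+r}e_j\|^2\le\mathbb E\operatorname{rank}P_{n+r}\le\mu|\Lambda_{n+r}| .$$

Let $n\to\infty$ and then $r\to\infty$. □

Let $D_A(S)\in[0,1]$ be the squared distance in $L^2(A)$ from $1$ to the span of $\{e_s:s\in S\setminus0\}$. It decreases as $S$ grows. Lemma 3, with $\phi=\psi=1_A$, gives

$$(1-q)\,\mathbb E D_A(S_q)\ge|A|-q. \tag{3}$$

## 3. The method

Let $C$ be a $d$-level circulant on $\mathbb Z_n^d$ whose eigenvalues have positive real part. Its eigenvalue on the vector $(e_s(-\theta))_s$ is denoted by $\lambda(\theta)$, where $\theta$ runs over the grid of step $1/n$ in $\mathbb T^d$.

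We wish to solve $C_Sx=y$, where $C_S$ is a principal submatrix. Let $P$ be the coordinate projection onto $S$, let $Q=I-P$, and pad $y$ with zeros. As in [1], the system is equivalent to

$$Ca=b,\qquad Qa=0,\qquad Pb=y, \tag{4}$$

and $x$ is the restriction of $a$ to $S$.

The iteration of [1] restores the known entries of $a$ and $b$ in turn. We restore both at once, which is the Douglas–Rachford splitting [17] applied to (4). Start with $u=0$ and repeat:

1. Compute $a=(I+C)^{-1}u$ by one circular convolution, and set $b=u-a$.
2. Replace $u$ by $Pa+y+Qb$.

The fixed points correspond exactly to the solutions of (4). The error in $u$ is multiplied at each step by

$$\mathcal M=(P+QC)(I+C)^{-1}.$$

It dominates the errors in $a$ and $b$, because $\operatorname{Re}a^*Ca\ge0$ for all $a$.

**Theorem 1.** *Let $\kappa\ge1$, and suppose that $\operatorname{Re}\lambda$ and $\operatorname{Re}(1/\lambda)$ are at least $1/\kappa$ outside a set $E$ of grid frequencies. Let $\Pi$ project onto the frequencies in $E$. Suppose that, for some $0<\gamma\le1$,*

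$$\|(I-\Pi)v\|^2\ge\gamma\|v\|^2 \tag{5}$$

*for all $v$ supported on $S$ and for all $v$ supported on its complement. Then $\|\mathcal M\|^2\le1-\gamma/(36\kappa)$.*

**Proof.** Write $u=a+b$ with $b=Ca$. Then $\|\mathcal Mu\|^2=\|Pa\|^2+\|Qb\|^2=\|u\|^2-D$, where

$$D=\|Qa\|^2+\|Pb\|^2+2\operatorname{Re}a^*b .$$

Both $\|(I-\Pi)a\|^2$ and $\|(I-\Pi)b\|^2$ are at most $\kappa D$. Applying (5) to $Pa$ gives

$$\|a\|\le\|Qa\|+\gamma^{-1/2}\big(\|(I-\Pi)a\|+\|Qa\|\big)\le3\sqrt{\kappa D/\gamma}.$$

Applying it to $Qb$ gives the same bound for $\|b\|$. Hence $\|u\|^2\le36\kappa D/\gamma$. □

The sizes of the eigenvalues in $E$ do not enter the bound. It remains to estimate $\gamma$, which is a question about the smallest eigenvalue of a submatrix of a projection.

## 4. Analysis of random index sets

Fix a measurable $A\subset\mathbb T^d$ with $|A|=1-\eta$, and a number $L\ge1$. Put $H_S=T_S(1_A)+e^{-L}I$, and define

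$$G_j(S)=\max\Big\{\frac{|v_j|^2}{v^*Hv}:v\ne0,\ \operatorname{supp}v\subset S\cup j\Big\}=\frac{\det H_{S\setminus j}}{\det H_{S\cup j}} .$$

This quantity increases with $S$. For $j\in S$ it is a diagonal entry of $H_S^{-1}$. Call $j$ *$M$-weak in $S$* if $j\in S$ and $G_j(S)\ge e^M$, and let

$$\beta(n,p,M)=\Pr(0\text{ is }M\text{-weak in }S_p\cap\Lambda_n).$$

We will show that if weak indices are rare at one density, they are far rarer at a slightly lower density. Suppose they were not.

1. A weak index could then be produced by arranging a small set $W$ and leaving the rest nearly typical (Lemma 4).
2. The corresponding almost null vector would lie essentially on a larger fixed set $W'$ and on the weak indices of the background (Lemma 5).
3. Only a few of its entries in $W'$ would matter (Lemma 6).
4. The background could be dropped, at the cost of a small part of $A$ (Lemma 7).

What remains is a sparse almost null vector, which Lemma 1 forbids. In Lemmas 4–6 all index sets lie in a finite set $\Lambda$, and $S_p$ stands for $S_p\cap\Lambda$.

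The first step belongs to the circle of density increment questions raised by Kahn and Kalai [18]. In the notation below, the theorem of [19] gives a restriction on which the event has probability $e^{-cK}$. We need $e^{-o(K)}$, together with control of the restriction itself, so we give a full proof. Its use of the chain rule follows the pinning idea of [20].

**Lemma 4.** *Let $\mathcal B$ be an increasing family with $\Pr(S_p\in\mathcal B)\ge e^{-k}$, where $0<p<p+\delta<1$. Suppose that $K=k/\delta$ exceeds a suitable absolute constant, and put $u=K^{6/7}$. There is a set $W$, with $|W|\le e^{2u}$, such that the event $\{S_{p+\delta}\in\mathcal B\}$ is not contained in $\mathcal X\cup\mathcal Y$ whenever*

- *$\Pr(\mathcal X)\le e^{-40K}$, and*
- *$\Pr(\mathcal Y)\le e^{-200u}$ and $\mathcal Y$ depends only on the marks outside $W$.*

**Proof.** Discard the coordinates on which $\mathcal B$ does not depend. If none remain, take $W=\emptyset$. Choose $q\in[p,p+\delta]$ at which $Z=\Pr(S_q\in\mathcal B)$ has logarithmic derivative at most $K$. Put $\xi=K^{1/7}$, so that $u=\xi^6$.

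*Smoothing.* Let $Y$ be a standard Gaussian vector in $\mathbb R^\Lambda$. Given $Y$, let $X$ contain each $j$ independently with probability $\sigma_j=(1+e^{-\xi Y_j-z})^{-1}$. Choose $z$ so that $X$ has the law of $S_q$. The Gaussian density is at most $(2\pi)^{-1/2}$, so direct integration gives

$$\mathbb E\,\xi\sigma_j(1-\sigma_j)\le1,\qquad\mathbb E\,\sigma_j\log(1/\sigma_j)\le1/\xi .$$

Let $F(Y)=\Pr(X\in\mathcal B\mid Y)$. Let $\iota_j(Y)$ be the conditional probability that $j$ is pivotal, meaning that $X\cup j\in\mathcal B$ and $X\setminus j\notin\mathcal B$. It does not depend on $Y_j$, and $\sum\mathbb E\iota_j\le KZ$ by Russo's formula. Moreover,

$$0\le\partial_jF=\xi\sigma_j(1-\sigma_j)\iota_j\le\xi F,\qquad F\log(1/F)\le\sum_j\iota_j\sigma_j\log(1/\sigma_j),$$

the last inequality by tensorization.

Let $Y^s=e^{-s}Y+\sqrt{1-e^{-2s}}\,Y'$, with $Y'$ a new standard Gaussian vector. Then $F_s(Y^s)=\Pr(X\in\mathcal B\mid Y^s)$. Write $\mathbb E^*$ for expectation conditional on $X\in\mathcal B$. Under this conditioning $Y^s$ has density $F_s/Z$.

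Put $w=\nabla\log F_s$, evaluated at $Y^s$. Since $\nabla F_s=e^{-s}(\nabla F)_s$, the preceding bounds give

$$0\le w_j\le\xi,\qquad\mathbb E^*\sum_jw_j\le K,\qquad\mathbb E^*|w|^2\le\xi^8$$

for every $s$. They also give $\mathbb E^*\log(1/F(Y))\le K/\xi=u$. By (2), we can fix $s\le\xi^{-2}$ such that

$$\mathbb E^*\|\nabla w\|_{\rm F}^2\le\tfrac12\xi^{10},\qquad\mathbb E^*\log(1/F_s(Y^s))\le2u. \tag{6}$$

*Sampling the gradient.* Let $r=2|\Lambda|$ and $R=r\xi^4$. Given $Y^s$, draw $j_1,\dots,j_r$ independently of one another and of everything else. Each equals $j\in\Lambda$ with probability $P_j=w_j^2/R$. It takes a dummy value with the remaining probability, which is at least $1/2$.

For $i\le r$ let $J=(j_1,\dots,j_i)$ and $\zeta=\sum_{l\le i}\nabla\log P_{j_l}$. Given $Y^s$, the summands are independent and centered, with second moment at most $8\|\nabla w\|_{\rm F}^2/R$. Hence $\mathbb E^*|\zeta|^2\le4u$.

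Write $\mathrm{KL}(\,\cdot\mid J)$ for the relative entropy of the law of a variable, given $X\in\mathcal B$ and $J$, with respect to its unconditioned law. The conditional density of $Y^s$ has logarithmic gradient $w+\zeta$. Let $V$ be any set of coordinates determined by $J$. The logarithmic Sobolev inequality in these coordinates, followed by convexity, gives

$$\mathbb E^*\mathrm{KL}(Y^s_V\mid J)\le\mathbb E^*\sum_{j\in V}w_j^2+4u. \tag{7}$$

Taking $V=\Lambda$ and $i=r$, we see that the mutual information between $Y^s$ and all the draws is at most $5\xi^8$. By the chain rule, for some $i<r$ the information in $j_{i+1}$ given $J$ is at most $5\xi^8/r$. Fix this $i$, and let $Q_j=\mathbb E^*(w_j^2\mid J)$. Multiplying the information bound by $R$ and dropping the nonnegative dummy term yields

$$\mathbb E^*\sum_j\Big(w_j^2\log\frac{w_j^2}{Q_j}-w_j^2+Q_j\Big)\le5u^2. \tag{8}$$

Every summand is nonnegative.

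Let $W=\{j:Q_j\ge e^{-u}\}$, so that $\mathbb E^*|W|\le\xi^8e^u$. If $j\notin W$ and $w_j\ge1/\xi$, the summand in (8) is at least $uw_j^2/2$. The coordinates with $w_j<1/\xi$ contribute at most $K/\xi=u$ to $\mathbb E^*|w|^2$. Therefore

$$\mathbb E^*\sum_{j\notin W}w_j^2\le11u .$$

*Return to $X$.* Given $Y^s$, the set $X$ is independent of $J$. Its law is a product measure conditioned on an event of probability $F_s(Y^s)$, and factor $j$ of that product depends only on $Y^s_j$. The chain rule, (6) and (7) now give

$$\mathbb E^*\mathrm{KL}(X\setminus W\mid J)\le15u+2u=17u .$$

To bound $\mathrm{KL}(X\mid J)$, use tensorization. In the term for $j$, condition also on $Y^s_{-j}$, which can only increase it. If $j$ is pivotal the term is $\log(1/q)$, and the mean number of pivotal indices is at most $qK$. Otherwise coordinate $j$ of $(X,Y^s)$ has its unconditioned law until $J$ is revealed. The one-dimensional logarithmic Sobolev inequality then bounds the mean of the term by that of $\zeta_j^2/2$. Thus

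$$\mathbb E^*\mathrm{KL}(X\mid J)\le K+2u\le3K .$$

By Markov's inequality, some value of $J$ satisfies

$$|W|\le e^{2u},\qquad\mathrm{KL}(X\mid J)\le12K,\qquad\mathrm{KL}(X\setminus W\mid J)\le68u .$$

Change the law of the marks, by a density depending only on $S_q$, so that $S_q$ has this conditional law of $X$. Then $S_{p+\delta}\in\mathcal B$ almost surely. The relative entropy of all the marks is at most $12K$, and that of the marks outside $W$ is at most $68u$. By (1), each of $\mathcal X$ and $\mathcal Y$ now has probability below $1/2$. □

From here on, $\Delta=\delta L$. In the next lemma, hypercontractivity is used as in Friedgut's junta theorem [21].

**Lemma 5.** *Let $0\in W\subset\Lambda$, $m\ge1$ and $p+4\delta<1$. Let $\Sigma_W$ be the set of $(M-\Delta)$-weak indices of $S_{p+4\delta}\setminus W$. There are a number $x\in[p,p+\delta]$ and a set $W'\supset W$, both nonrandom, with*

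$$|W'|\le(4|W|e^m/\delta^2)^{2/\delta},$$

*and there is an event of probability at most $2e^{-m}$, depending only on the marks outside $W$, off which the following holds. If $0$ is $M$-weak in $S_x$, then some $v$ supported on $S_x$ satisfies*

$$v_0=1,\qquad v^*Hv\le e^{-M},\qquad\sum_{j\notin W'\cup\Sigma_W}|v_j|^2\le\frac{2|W|L}{\delta}\,e^{m-\Delta/2}. \tag{9}$$

**Proof.** Write $S'_y=S_y\setminus W$. For $S$ disjoint from $W$, let $\Psi(S)=\log\det H_{S\cup W}-\log\det H_S$. This is the log determinant of a Schur complement with spectrum in $[e^{-L},2]$, so it varies by at most $2|W|L$. For $j\notin W$ put

$$\ell_j(S)=\Psi(S\setminus j)-\Psi(S\cup j)=\log\frac{G_j(S\cup W)}{G_j(S)}\ge0 .$$

By Russo's formula, $\sum_j\mathbb E\ell_j\le2|W|L/\delta$ at some density $x\in[p,p+\delta]$, and also at some density $y\in[p+2\delta,p+3\delta]$. Except with probability $e^{-m}$, then,

$$\sum_j\ell_j(S'_x)\le2|W|Le^m/\delta. \tag{10}$$

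The numbers $\pi_j=\Pr(\ell_j(S'_y)\ge\Delta/2)$ have sum at most $R=4|W|/\delta^2$. Form $W'$ by adding to $W$ the indices with $\pi_j\ge(Re^m)^{-1/\delta}$. It has the stated size.

Suppose that an index $j\notin W'$ satisfies

$$G_j(S'_x\cup W)\ge e^{M-\Delta/2},\qquad G_j(S'_{p+4\delta})<e^{M-\Delta}. \tag{11}$$

Then $\ell_j\ge\Delta/2$ on every set between $S'_{p+\delta}$ and $S'_{p+4\delta}$. By Lemma 2(ii), the probability that such an index exists is at most $\sum_{j\notin W'}\pi_j^{1+\delta}\le e^{-m}$. Exclude this event and the failure of (10).

Let $v$ minimize $v^*Hv$ among vectors supported on $S_x$ with $v_0=1$. The minimum is $1/G_0(S_x)\le e^{-M}$, and $v$ is $H$-orthogonal to all vectors supported on $S'_x$. Splitting the functional $v\mapsto v_j$ between that subspace and its orthogonal complement gives, for $j\in S'_x$,

$$|v_j|^2\le e^{-M}\big(G_j(S'_x\cup W)-G_j(S'_x)\big)\le e^{-M}G_j(S'_x\cup W)\,\ell_j(S'_x).$$

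If also $j\notin W'\cup\Sigma_W$, the second condition in (11) holds, so the first fails. Summing over these $j$ and using (10) proves (9). □

The third step is a numerical counterpart of an observation of Tillich and Zémor [22]: codewords of large weight force a sharp threshold.

**Lemma 6.** *Let $\Delta\ge4$, $|W|\le e^{\Delta/4}$ and $x+2\delta<1$. Suppose that, with probability at least $1/2$, no element of $W$ is $(M-\Delta)$-weak in $S_{x+2\delta}$. Then, except with probability $6e^{-r\delta^2/2}$, every nonzero $v$ supported on $S_x$ with $v^*Hv\le e^{-M}\|v_W\|^2$ has fewer than $r$ indices $j\in W$ such that $|v_j|^2\ge e^{-\Delta/4}\|v_W\|^2$.*

**Proof.** Let $P_W$ be the coordinate projection, $H'=H+e^{-M}P_W$ and $\tau=e^{-M+3\Delta/4}$. Padding inverses with zeros, put

$$\Gamma(S)=P_W(H'_S)^{-1}P_W,\qquad\Phi(S)=\log\det(I+\tau\Gamma(S))=\log\frac{\det(H'+\tau P_W)_S}{\det H'_S}.$$

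We have $0\preceq\Gamma\preceq e^MI$. Adding an index adds to $\Gamma$ a positive semidefinite matrix of rank at most one. By interlacing, $\Phi$ increases by at most $\log(1+e^{3\Delta/4})\le\Delta$.

On the decreasing family in the hypothesis, $\Phi\le\tau\operatorname{tr}\Gamma\le1$. Thus $\Phi\le1+\Delta h$ everywhere, and Lemma 2(i) gives

$$\mathbb E\exp(4\delta\Phi(S_{x+\delta})/\Delta)\le6 .$$

Call $j\in S\cap W$ *heavy* if $\Gamma_{jj}(S)\ge\frac12e^{M-\Delta/4}$. The indices counted in the statement are heavy, because $v^*H'v\le2e^{-M}\|v_W\|^2$. For heavy $j$, Cramer's rule gives

$$\Phi(S)-\Phi(S\setminus j)=\log\frac{\Gamma_{jj}(S)}{[((H'+\tau P_W)_S)^{-1}]_{jj}}\ge\log(\tau\Gamma_{jj}(S))\ge\Delta/4 .$$

Let $\psi(S)=e^{4\delta\Phi(S)/\Delta}$ if $S$ has at least $r$ heavy indices, and $\psi(S)=0$ otherwise. This function is increasing, and deleting a heavy index multiplies it by at most $e^{-\delta}$. By Russo's formula,

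$$\frac d{dy}\mathbb E\psi(S_y)\ge\frac{r\delta}2\,\mathbb E\psi(S_y).$$

Integrating from $x$ to $x+\delta$ gives $\mathbb E\psi(S_x)\le6e^{-r\delta^2/2}$. Since $\psi\ge1$ wherever it is nonzero, the lemma follows. □

The last step uses a reweighting of the kind introduced for matrix rows in [23].

**Lemma 7.** *Let $W$ be finite and nonempty, let $\Sigma$ be as in Lemma 3, and let $\alpha,\epsilon>0$. There is a nonrandom $B\subset A$, with $|A\setminus B|\le\alpha$, such that, except with probability $2|W|\mu/\alpha$,*

$$\|\hat g\|_B^2\le2\|\hat g+\hat z\|_A^2+\epsilon\|g\|^2 \tag{12}$$

*for all $g$ supported on $W$ and all $z$ finitely supported on $\Sigma$.*

**Proof.** For a weight $0\le w\le1_A$, take a basis $g_i$ of $\mathbb C^W$ orthonormal for the form $\int|\hat g|^2w+\epsilon\|g\|^2$. Put

$$\chi_w(\theta)=\sum_i|\hat g_i(\theta)|^2=\max_{g\ne0}\frac{|\hat g(\theta)|^2}{\int|\hat g|^2w+\epsilon\|g\|^2}.$$

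Then $\int w\chi_w\le|W|$, and $\chi_w$ decreases as $w$ increases.

Let $R=|W|/\alpha$. The map $w\mapsto1_A\min(1,R/\chi_w)$ preserves order, so its iterates starting from $1_A$ decrease. By dominated convergence, their limit $w$ is a fixed point. We have $w\chi_w\le R$, with equality on $A\cap\{w<1\}$. Hence $B=\{w=1\}$ satisfies $|A\setminus B|\le\alpha$.

Lemma 3, with $\phi=\sqrt w$, gives $\mathbb E\sum_i\|P\sqrt w\,\hat g_i\|^2\le R\mu$. Except with probability $2R\mu$, this sum is at most $1/2$. In that case

$$\|\hat g+\hat z\|_A^2\ge\|(I-P)\sqrt w\,\hat g\|^2\ge\tfrac12\int|\hat g|^2w-\tfrac\epsilon2\|g\|^2,$$

which implies (12). □

We can now put the four steps together.

**Theorem 2.** *Suppose that $|A|=1-\eta\ge a_0>0$. There is a constant $c_1$, depending only on $a_0$, with the following property. Let $0<p<p+5\delta<1$, $k\ge c_1$, $M\ge\delta L$ and*

$$L\ge c_1\delta^{-4}(\eta k+k^{6/7}). \tag{13}$$

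*If $\beta(2n,p+5\delta,M-\delta L)\le\exp(-c_1\delta^{-2}k^{6/7})$, then $\beta(n,p,M)\le e^{-k}$.*

**Proof.** Suppose that $\beta(n,p,M)>e^{-k}$, and take $\Lambda=\Lambda_n$. Put

$$K=k/\delta,\qquad u=K^{6/7},\qquad m=201u,\qquad r=\lceil82K/\delta^2\rceil .$$

Let $\Sigma$ consist of all $j\in\mathbb Z^d$ that are $(M-\Delta)$-weak in $S_{p+5\delta}\cap(j+\Lambda_{2n})$. Its law is translation invariant. By hypothesis, its density $\mu$ and the number $\Delta$ satisfy

$$\mu\le e^{-c_1u/\delta},\qquad\Delta\ge c_1u/\delta .$$

All the estimates below hold once $c_1$ is large enough. In particular, $4/\delta^2\le r\le e^u$.

Apply Lemma 4 to the family of sets in which $0$ is $M$-weak, and add $0$ to the resulting set $W$. Apply Lemma 5 with $p+\delta$ in place of $p$. We obtain $x\in[p+\delta,p+2\delta]$ and a set $W'$ with $|W'|\le e^{410u/\delta}$. Note that $\Sigma_W\subset\Sigma$.

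Since $|W'|\mu\le1/2$ and $|W'|\le e^{\Delta/8}$, Lemma 6 applies to $W'$. Its exceptional event $\mathcal X$ has probability at most $e^{-40K}$.

Apply Lemma 7 to $W'$ and $\Sigma$, with $\alpha=1/r$ and $\epsilon=e^{-\Delta}$. Its failure probability is at most $e^{-m}$. Let $\mathcal Y$ be the union of the exceptional event of Lemma 5 and the event that (12) fails for some $g$ and some $z$ supported on $\Sigma_W$. Then $\mathcal Y$ depends only on the marks outside $W$, and $\Pr(\mathcal Y)\le3e^{-m}\le e^{-200u}$.

By Lemma 4, there is an outcome outside $\mathcal X\cup\mathcal Y$ in which $0$ is $M$-weak in $S_x\cap\Lambda$. Take the vector in (9) and write $v=g+z+y$. Here $g=v_{W'}$, the vector $z$ is supported on $\Sigma_W$, and $\|y\|^2\le e^{-\Delta/4}$. Since $\|\hat v\|_A^2\le e^{-M}\le e^{-\Delta}$ and $\|g\|\ge1$, inequality (12) gives

$$\|\hat g\|_B^2\le9e^{-\Delta/4}\|g\|^2 .$$

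By Lemma 6, $g=g_1+g_2$ with disjoint supports, where $g_1$ has fewer than $r$ nonzero entries and

$$\|g_2\|^2\le|W'|e^{-\Delta/4}\|g\|^2\le e^{-\Delta/8}\|g\|^2 .$$

Therefore $g_1\ne0$ and $\|\hat g_1\|_B^2\le40e^{-\Delta/8}\|g_1\|^2$.

On the other hand, $|B|\ge1-\eta-1/r\ge a_0/2$, so Lemma 1 gives

$$\|\hat g_1\|_B^2\ge e^{-c_0(2+\eta r)}\|g_1\|^2 .$$

As $r\le83k/\delta^3$, these two bounds contradict (13). □

## 5. Analysis of the smallest eigenvalue

Theorem 2 needs a starting point at which $\beta$ is below a fixed constant. For small $\eta$ this comes directly from (3). For the remaining cases we use the next lemma.

**Lemma 8.** *Let $|A|\ge q+3\delta$, $n\ge2$ and $k_*\ge1$. There is $c_2=c_2(d,\delta,k_*)$ such that $\beta(n,q,L/4)\le e^{-k_*}$ whenever $L\ge c_2\log n$.*

**Proof.** Divide $\mathbb T^d$ into cubes of side $1/n$. Let $A'$ be the union of the cubes $Q$ with $|A\cap Q|\ge\delta|Q|$. Then $|A'|\ge q+2\delta$, and (3) gives

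$$\Pr\big(D_{A'}(S_{q+\delta}\cap\Lambda_n)\ge\delta/2\big)\ge\delta/2 .$$

By Lemma 2(i), there is an integer $h=h(\delta,k_*)\ge1$ with the following property. Except with probability $e^{-k_*}$, the set $S=S_q\cap\Lambda_n$ has a subset $J\not\ni0$ such that $|J|\le h$ and $D_{A'}(S\setminus J)\ge\delta/2$. We show that $0$ is then not $L/4$-weak.

Otherwise, some $v$ supported on $S$ has $v_0=1$, $\|\hat v\|_A\le e^{-L/8}$ and $\|v\|\le e^{L/2}$. For each $j\in J$ choose a coordinate $l(j)$ in which $j$ is nonzero, and put

$$w(s)=\prod_{j\in J}\Big(1-\exp\frac{\pi i\,(s-j)_{l(j)}}{hn}\Big).$$

The vector $wv$ is supported on $S\setminus J$, and $|w(0)|\ge(2/(hn))^{|J|}$. Hence

$$\|\widehat{wv}\|_{A'}\ge\sqrt{\delta/2}\,(2/(hn))^{|J|}.$$

Also, $\widehat{wv}$ is a sum of $2^{|J|}$ unimodular multiples of translates of $\hat v$, by at most $1/(2n)$ in each coordinate. So, for some cube $Q$ of $A'$ and its concentric double $2Q$,

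$$\sup_{2Q}|\hat v|\ge\sqrt{\delta/2}\,(hn)^{-h}. \tag{14}$$

Now $|\hat v|\le\sqrt{2n^d/\delta}\,e^{-L/8}$ on a subset of $Q$ of measure at least $\delta|Q|/2$. On $2Q$, the Taylor polynomial of degree $m-1$ about the center approximates $\hat v$ within $\|v\|_1(2\pi d)^m/m!$. The Remez inequality gives, for some $c=c(d,\delta)\ge2$ and all $m\ge1$,

$$\sup_{2Q}|\hat v|\le c^mn^{d/2}\big(e^{-L/8}+e^{L/2}/m!\big).$$

Take $m=\lceil L/(16\log c)\rceil$. For large $L$ we have $m!\ge e^L$, and the right side is at most $2cn^{d/2}e^{-L/16}$. This contradicts (14) when $c_2$ is large. □

We come to the main result.

**Theorem 3.** *For every $d\ge1$ and $\delta>0$ there is a constant $c$ with the following property. Let $f\ge0$ be integrable on $\mathbb T^d$, let $t>0$, and suppose that*

$$|\{f<t\}|\le\eta,\qquad0<p\le1-\eta-\delta .$$

*Let $n\ge2$ and $N=n^d$, and let $S$ contain each point of $\{0,\dots,n-1\}^d$ independently with probability $p$. For $0<\varepsilon<1$, put $k=\log(2N/\varepsilon)$. Then, with probability at least $1-\varepsilon$,*

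$$T_S(f)\succeq t\exp\big(-c\eta k-ck^{19/20}\big)\,I .$$

**Proof.** Choose $A\subset\{f\ge t\}$ of measure $1-\eta$, and put $L=c(\eta k+k^{19/20})$. It suffices to show that $T_S(1_A)\succeq e^{-L}I$. Let $\delta_0=\delta/14$ and $q=p+11\delta_0$, and take $c_1$ from Theorem 2 with $a_0=\delta$.

*Iterating Theorem 2.* Let $k_0=k$ and $k_{i+1}=k_i^{9/10}$. Let $\ell$ be the first index with $k_\ell<k_*$, and put $\delta_i=k_i^{-1/100}$ for $1\le i<\ell$. Here $k_*=k_*(\delta)\ge c_1$ is so large that

$$c_1\delta_i^{-2}k_i^{6/7}\le k_{i+1}\quad(i<\ell),\qquad\sum_{1\le i<\ell}\delta_i\le\delta_0,\qquad2^\ell\le k .$$

This is possible because $6/7+1/50<9/10$, the sum is at most $\sum_{j\ge0}k_*^{-(10/9)^j/100}$, and $2^\ell\le2(\log k)^7$ when $\ell\ge1$.

For large $c$, condition (13) holds for every pair $(k_i,\delta_i)$. This is clear for $i=0$. For $i\ge1$, the right side of (13) is at most $2c_1k_i^{26/25}\le2c_1k^{19/20}$.

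Apply Theorem 2 to these pairs, starting from density $p+\delta_0$ and level $L/2$. The density rises by at most $10\delta_0$ in total, and the level stays above $L/4$. By monotonicity of $\beta$,

$$\beta(2^\ell n,q,L/4)\le e^{-k_*}\quad\Longrightarrow\quad\beta(n,p+\delta_0,L/2)\le e^{-k}. \tag{15}$$

*The starting point.* Let $\eta_0=\delta_0e^{-k_*}$. Suppose first that $\eta\le\eta_0$. Since $G_0\le1/D_A$ and we may assume $L\ge4$, inequality (3) gives

$$\beta(2^\ell n,q,L/4)\le\Pr(D_A(S_q)\le1/2)\le\frac{2\eta}{1-q}\le e^{-k_*}.$$

If $\eta>\eta_0$, then $L\ge c\eta_0k$, while $\log(2^\ell n)\le2k$ and $|A|\ge q+3\delta_0$. For large $c$, Lemma 8 gives the same bound.

Let $S^+$ be the part of $S_{p+\delta_0}$ in the box. By (15) and a union bound, all diagonal entries of $H_{S^+}^{-1}$ are at most $e^{L/2}$, except with probability $Ne^{-k}=\varepsilon/2$.

*From diagonal entries to eigenvalues.* Fix such an $S^+$. Let $\Pi$ project onto the eigenvectors of $H_{S^+}$ with eigenvalue at most $\tau=\delta_0e^{-L/2}/(8k)$. Since $\Pi\preceq\tau H_{S^+}^{-1}$, we have $\Pi_{jj}\le\delta_0/(8k)$.

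The set $S$ arises by deleting each element of $S^+$ independently, with probability at least $\delta_0$. Let $Q$ project onto the deleted coordinates. The matrix Chernoff bound gives $\Pi Q\Pi\succeq\frac{\delta_0}2\Pi$, except with probability $Ne^{-k}=\varepsilon/2$.

In that case $\|\Pi(I-Q)\|^2\le1-\delta_0/2$. So every $v$ supported on $S$ satisfies

$$v^*Hv\ge\tau\|(I-\Pi)v\|^2\ge\tfrac12\tau\delta_0\|v\|^2\ge2e^{-L}\|v\|^2$$

when $c$ is large. Subtracting $e^{-L}\|v\|^2$ completes the proof. □

**Remark.** Passing to a subset of $S$ cannot decrease the smallest eigenvalue. The bound therefore also holds after random deletions from any prescribed subset of the box.

**Remark.** Suppose that a signal in $\ell^2(\mathbb Z^d)$ has spectrum in a set $E$ of measure $\eta$, and that its samples on $S$ are lost. They solve a system with matrix $I-T_S(1_E)=T_S(1_{\mathbb T^d\setminus E})$. Theorem 3 bounds the norm of its inverse by a power of $N$ whenever $1-p\ge\eta+\delta$.

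**Theorem 4.** *Let $f$ be fixed, bounded and positive almost everywhere. Fix $0<p<1$ and $\alpha>0$. For large $N$, the condition number of $T_S(f)$ is at most $N^\alpha$ with probability at least $1-1/N$.*

**Proof.** Take $\delta=(1-p)/2$ and $\varepsilon=1/N$ in Theorem 3. Choose $t>0$ so small that $\eta=|\{f<t\}|$ satisfies $\eta\le\delta$ and $2c\eta<\alpha$. The largest eigenvalue is at most $\|f\|_\infty$. □

With $p=1/2$, this covers all but a fraction $1/N$ of the principal submatrices. For them, conjugate gradients with FFT products needs $N^{1+o(1)}$ operations per digit. There is no restriction on the number, order or location of the zeros of $f$.

### 5.1. Convergence of the method

We return to the circulant $C$ of Section 3, whose eigenvalues have positive real part. Let $S$ contain each point of $\mathbb Z_n^d$ independently with probability $p$.

**Theorem 5.** *(i) Let $\kappa$ and $E$ be as in Theorem 1. Suppose that the $n^{-1/2}$-neighborhood of $E$ in $\mathbb T^d$ has measure at most $\eta$, where $\eta+\delta\le\min(p,1-p)$ and $\delta>0$. Then, for large $N$ and with probability at least $1-1/N$,*

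$$\|\mathcal M\|\le1-\kappa^{-1}N^{-c\eta-o(1)} .$$

*The constant $c$, the $o(1)$ term and the required size of $N$ depend only on $d$ and $\delta$.*

*(ii) Fix $0<p<1$, a closed null set $Z\subset\mathbb T^d$, and a function $f$ that is continuous and has positive real part outside $Z$. Suppose that $\lambda(\theta)=f(\theta)$ at the grid points outside $Z$. Then, for every $\alpha>0$ and large $N$, we have $\|\mathcal M\|\le1-N^{-\alpha}$ with probability at least $1-1/N$. Thus each digit of accuracy in $u$ costs $N^{1+o(1)}$ operations.*

**Proof.** (i) Choose smooth real functions $\phi_1,\dots,\phi_{2^d}$ on $\mathbb R^d$, each compactly supported in an open unit cube, whose periodizations have squares adding up to $1$. Extend a vector $v$ periodically and put $v_l(s)=\phi_l(s/n)v(s)$. Then $\sum_l\|v_l\|^2=\|v\|^2$.

Let $A$ be the complement of the neighborhood of $E$. Each $v_l$ is supported in a box of side $n$. In such a box, the periodic extensions of $S$ and of its complement are each random sets of the kind in Theorem 3. Apply that theorem to these $2^{d+1}$ sets, with $\varepsilon=2^{-d-1}/N$. With probability at least $1-1/N$, every $v$ supported on $S$ or on its complement satisfies

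$$\sum_l\|\hat v_l\|_A^2\ge N^{-c\eta-o(1)}\|v\|^2 .$$

By Poisson summation, $\sum_s\phi_l(s/n)e_s(\theta-\theta_0)=O(n^{-R})$ for every $R$, uniformly in $\theta\in A$ and $\theta_0\in E$. Splitting $v=\Pi v+(I-\Pi)v$, we bound the left side above by

$$2\|(I-\Pi)v\|^2+O(n^{-R})\|v\|^2$$

for every $R$. Hence (5) holds with $\gamma=N^{-c\eta-o(1)}$, and Theorem 1 applies.

(ii) Put $\delta=\frac12\min(p,1-p)$, and choose $0<\eta\le\delta$ with $c\eta<\alpha$. Choose $r>0$ so that the $2r$-neighborhood of $Z$ has measure at most $\eta$. Let $E$ consist of the grid points at distance less than $r$ from $Z$. By compactness, one value of $\kappa$ serves for all $n$, and (i) applies. Each step costs $O(N\log N)$ operations. □

**Remark.** The modification of the iteration is necessary. The iteration matrix of [1] is $I-(C^{-1})_SC_S$. Let $C$ be Hermitian in (ii). The proof gives $\lambda_{\min}(C_S)\ge N^{-o(1)}$, while

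$$\lambda_{\max}((C^{-1})_S)\ge\frac{|S|}{N\lambda_{\min}(C)},$$

because the eigenvectors of $C$ have entries of equal modulus. If $\lambda_{\min}(C)\le N^{-\alpha}$ for a fixed $\alpha>0$, the spectral radius of the original iteration therefore tends to infinity in probability.

### 5.2. Examples and discussion

Theorem 3 is already sharp for a single band.

**Theorem 6.** *Let $d=1$, fix $0<\eta<1$ and $0<p<1$, and let $f$ be the indicator of the complement of an arc of length $\eta$. With probability tending to one,*

$$\lambda_{\min}(T_S(f))\le N^{-\pi\eta/\log(1/p)+o(1)} .$$

*If $p>1-\eta$, then with probability tending to one $\lambda_{\min}(T_S(f))\le e^{-c'N}$, for some $c'=c'(p,\eta)>0$.*

**Proof.** With probability tending to one, $S$ contains $m+1$ consecutive integers, where $m=(1-o(1))\log N/\log(1/p)$. Center the arc at $0$, and let $\mathcal T_m$ be the Chebyshev polynomial. Consider the extremal polynomial of the Remez problem [24],

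$$e^{\pi im\theta}\,\mathcal T_m\!\left(\frac{\cos\pi\theta}{\cos(\pi\eta/2)}\right).$$

It has frequencies $0,\dots,m$. Its modulus is at most $1$ off the arc and at least $\frac12e^{\pi\eta m/2}$ at $0$. Hence $\lambda_{\min}\le4(m+1)e^{-\pi\eta m}$.

If $p>1-\eta$, fix $p'$ strictly between these numbers. The $\lceil p'N\rceil$th largest eigenvalue of the full Toeplitz matrix is exponentially small [5]. Since $|S|\ge p'N$ with probability tending to one, interlacing gives the second claim. □

For circulants, a hypothesis such as the neighborhood condition in Theorem 5(i) is needed. Let $d=1$, let a fixed $r$ divide $n$, and let $E$ consist of the multiples of $r/n$. These are only a fraction $1/r$ of the frequencies. Yet with high probability $S$ contains a coset $\{j+ln/r:0\le l<r\}$, and the indicator of this coset has its whole spectrum in $E$. Then (5) fails for every $\gamma>0$. For Toeplitz symbols, Lemma 1 excludes this obstruction.

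## 6. Conclusions

Random deletion of rows and columns removes most of the ill-conditioning of a Toeplitz matrix with nonnegative symbol. If the deleted fraction exceeds, by a fixed margin, the measure $\eta$ of the set where the symbol is small, that set costs a factor of at most $N^{c\eta+o(1)}$, whatever its shape. If the deleted fraction is smaller than $\eta$, the cost can be exponential.

This answers, for typical index sets, the question on non-Toeplitz submatrices left open in [1]. For the circulants of Theorem 5(ii), working with the larger matrix gives an almost linear solver, provided that the known entries on both sides are restored simultaneously.

The results do not cover exceptional index sets, such as a full interval. The best constant in the exponent, and its growth as $p$ approaches $1-\eta$, remain to be determined.
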